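\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Per-User and Block Error Analysis of Box-Relaxation in Massive MIMO Systems With User-Specific Correlation and Imperfect CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the box-relaxation decoder for binary signaling in a massive multiple-input multiple-output (MIMO) system in which each of the $n$ users has its own receive correlation matrix and the channel is estimated from pilots. The known result for a common correlation matrix gives the average bit error rate (BER) up to an additive $o(1)$, so it describes neither an individual user nor rare errors. We determine the error probability of every user up to a factor $\exp(O(\rho_d/\sqrt n+\rho_d^2/n))$, where $\rho_d$ is the data power. This gives the exact asymptotics for $\rho_d=o(\sqrt n)$ and the error exponent for $\rho_d=o(n)$. The mean square error (MSE) is obtained with relative accuracy $O(n^{-1/2})$. We also show that the errors of different users are asymptotically independent, which yields a Poisson law and the block error probability. The correlation matrices need not commute or be invertible. They must be bounded, with at least $(\frac12+\delta)n$ eigenvalues bounded away from zero.
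\end{abstract}

\section{Introduction}
A massive MIMO base station has to separate many users with channel state information (CSI) learned from pilots. Maximum-likelihood detection is too expensive at this scale. Box-relaxation optimization (BRO) \cite{tan,yener} replaces the discrete alphabet by its convex hull and rounds the solution of the resulting quadratic program.

For channels with independent and identically distributed (iid) Gaussian entries, the limiting error rate of the BRO was found in \cite{txh} with the convex Gaussian min-max theorem (CGMT). Channel estimation errors were included in \cite{boxrls}. Our starting point is the work of Alrashdi \cite{source}, which gives the limiting MSE and BER at fixed power under imperfect CSI when all users share one receive correlation matrix.

Two questions remain. First, users at different locations have different correlation matrices. This model is well understood for linear processing \cite{wagner,hoydis}. The CGMT has been extended to $k$ blocks with different covariances \cite{akh} and to sums of $k$ Kronecker products \cite{mha}, but these comparisons lose a factor $2^k$, and here $k=n$. The recent extension \cite{gmh} also keeps the number of blocks fixed. Second, an additive approximation of the average BER does not determine the reliability of a given user, or the probability that all bits are correct. The closest result on this finer scale is due to Hu and Lu \cite{hulu}. For a perfectly known iid channel, they proved a Poisson law for the number of bit errors and located the threshold for perfect recovery. Entrywise results are also available for ridge regression with independent entries of unequal variances \cite{bhx}.

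This paper answers both questions. We obtain the error probability of each user, and of each small group of users, with an explicit \emph{relative} error that is uniform over a wide range of powers. The main observation is that, after conditioning on a suitably shifted noise vector, a user's error event is decided by the sign of an exactly Gaussian variable. Its mean and variance are quadratic statistics of a residual, and we determine them to order $n^{-1/2}$.

Several ingredients are borrowed. The leave-one-out method follows \cite{ek,hulu}. Counting sign patterns goes back to Wendel \cite{wendel}; see also \cite{dt}. Deriving stability from sparse singular values and strictly active constraints is an idea from the LASSO analysis in \cite{bm}. Our bound on a divergence is an exponential version of the second-order Stein estimate \cite{bz}, proved with the classical Gaussian change of variables \cite{uz}. The Appendix uses the scalability argument of Yates \cite{yates}.

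Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results and applies them to power allocation. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
There are $n$ single-antenna users and $m$ receive antennas. The channel $A\in\R^{m\times n}$ has independent columns $a_k\sim\cN(0,R_k)$, where the matrices $R_k$ are known. The model of \cite{source} is the case $R_1=\dots=R_n$. A coherence block of length $T$ consists of $T_p=\tau_pn\ge n$ pilot symbols of power $\rho_p$ and $T_d=T-T_p$ data symbols of power $\rho_d$. During data transmission the receiver observes
\[
y=\sqrt{\rho_d/n}\,Ax_0+z ,
\]
where $x_0\in\{\pm1\}^n$ is any fixed vector and $z\sim\cN(0,\Id)$ is independent noise.

We write $|\cdot|$ for the Euclidean norm or the size of a set, and $|\cdot|_1$ for the $\ell_1$ norm. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

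\subsection{Channel Estimation}
Orthogonal pilots reveal each $a_k$ in independent $\cN(0,(\tau_p\rho_p)^{-1}\Id)$ noise. The minimum mean square error estimate $\widehat A$ then has independent columns $\widehat a_k\sim\cN(0,\widehat R_k)$, where
\[
\widehat R_k=R_k\big(R_k+(\tau_p\rho_p)^{-1}\Id\big)^{-1}R_k .
\]
The errors $a_k-\widehat a_k\sim\cN(0,R_k-\widehat R_k)$ are independent of each other and of $\widehat A$. We set
\[
\Sg_k=\frac1n\widehat R_k,\qquad N=\Id+\frac{\rho_d}{n}\sum_{k=1}^n(R_k-\widehat R_k).
\]

\subsection{Symbol Detection via BRO}
The decoder outputs $\operatorname{sign}(\widehat x)$, where
\[
\widehat x\in\argmin_{x\in[-1,1]^n}\big|y-\sqrt{\rho_d/n}\,\widehat Ax\big|^2 .
\]
Any measurable choice of minimizer and any convention for $\operatorname{sign}(0)$ are allowed. Let $\cE=\{k:\operatorname{sign}(\widehat x_k)\ne x_{0,k}\}$ be the set of users in error. Then $\mathrm{MSE}=|\widehat x-x_0|^2/n$ and $\mathrm{BER}=|\cE|/n$. A block error is the event $\cE\neq\emptyset$.

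\section{Large System Analysis and Power Optimization}\label{sec:main}
\subsection{Large System Error Analysis}
Fix $\kappa\ge1$ and $\delta\in(0,\frac12)$. The following assumptions are in force throughout.

\begin{assumption}\label{as1}
We have $m\le\kappa n$. Each $R_k$ satisfies $\|R_k\|\le\kappa$ and has at least $(\frac12+\delta)n$ eigenvalues that are at least $1/\kappa$.
\end{assumption}
\begin{assumption}\label{as2}
The powers, which may depend on $n$, satisfy $1/\kappa\le\rho_d\le\kappa\tau_p\rho_p$ and $\rho_d\le c_0n$. Here $c_0>0$ is a sufficiently small constant depending only on $(\kappa,\delta)$.
\end{assumption}

The letters $c,C$ denote positive constants that depend only on $(\kappa,\delta)$ and may change from line to line. Taking $c_0$ small also forces $n$ to be large.

Let $Z\sim\cN(0,1)$ and $Q(\mu)=\PP(Z>\mu)$. As in \cite{source}, let
\[
F(\mu)=4Q(\mu)+\frac4{\mu^2}\,\E\big[Z^2\mathbf 1_{\{0<Z<\mu\}}\big].
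\]
Given positive numbers $(\Gamma_k,K_k)_{k\le n}$, define
\begin{equation}\label{eq:def}
\begin{gathered}
\mu_k=\frac{2\sqrt{\rho_d}\,\Gamma_k}{\sqrt{K_k}},\qquad
\chi_k=\frac{\frac12-Q(\mu_k)}{\Gamma_k},\qquad q_k=\rho_dF(\mu_k),\\
G=\Big(\Id+\sum_l\chi_l\Sg_l\Big)^{-1},\qquad V=G\Big(N+\sum_lq_l\Sg_l\Big)G .
\end{gathered}
\end{equation}
The decoder is described by the deterministic system
\begin{equation}\label{eq:sys}
\Gamma_k=\tr(\Sg_kG),\qquad K_k=\tr(\Sg_kV),\qquad k=1,\dots,n .
\end{equation}

\begin{theorem}[MSE of the BRO]\label{th1}
System \eqref{eq:sys} has exactly one positive solution, and it satisfies $c\sqrt{\rho_d}\le\mu_k\le C\sqrt{\rho_d}$. Moreover,
\[
\max_k\left|\frac{\E(\widehat x_k-x_{0,k})^2}{F(\mu_k)}-1\right|\le\frac C{\sqrt n},
\qquad
\left\|\frac{\mathrm{MSE}}{\frac1n\sum_kF(\mu_k)}-1\right\|_2\le\frac C{\sqrt n}.
\]
\end{theorem}

From now on $\mu_k$ refers to this solution, and $\Lambda=\sum_kQ(\mu_k/2)$.

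\begin{theorem}[Error probability of each user]\label{th2}
For every user $k$,
\[
\left|\log\frac{\PP(k\in\cE)}{Q(\mu_k/2)}\right|\le C\Big(\frac{\rho_d}{\sqrt n}+\frac{\rho_d^2}{n}\Big).
\]
The same bound holds for the ratio $\PP(|\widehat x_k-x_{0,k}|>u)/Q(u\mu_k/2)$, for all $0<u<2$.
\end{theorem}

\begin{theorem}[Joint law of the errors]\label{th3}
If $I$ is a set of $j$ users and $j^2(\rho_d+\log n)\le c_0n$, then
\begin{equation}\label{eq:joint}
\left|\log\frac{\PP(I\subset\cE)}{\prod_{k\in I}Q(\mu_k/2)}\right|\le Cj^2\rho_d\sqrt{\frac{\rho_d+\log n}{n}} .
\end{equation}
Let $\cE'$ contain each user $k$ independently with probability $Q(\mu_k/2)$. The total variation distance between the laws of the two random sets satisfies
\begin{equation}\label{eq:tv}
d_{\rm TV}(\cE,\cE')\le Ce^{6\Lambda}\,\frac{(\log n)^{3/2}}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{corollary}[BER and block error probability]\label{cor}
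Let $n\to\infty$ with $\rho_d=o(\sqrt n)$.
\begin{enumerate}
\item[(a)] $\E\,\mathrm{BER}=(1+o(1))\Lambda/n$. If $\Lambda\to\infty$, then $n\,\mathrm{BER}/\Lambda\to1$ in probability.
\item[(b)] If $\Lambda\to\lambda\in(0,\infty)$, then $|\cE|$ converges in law to $\mathrm{Poisson}(\lambda)$.
\item[(c)] In all cases, including $\Lambda\to0$, we have $\PP(\cE\ne\emptyset)=(1+o(1))(1-e^{-\Lambda})$.
\end{enumerate}
\end{corollary}

The proofs are given in Section~\ref{sec:proof}.

\begin{remark}[Common correlation]
Equations \eqref{eq:sys} are the saddle-point equations of the function $\mathcal O$ in \eqref{eq:pot}. If all $R_k$ equal $R$, uniqueness shows that the solution does not depend on $k$. Substituting $\rho_dF(\mu)$ for each $q_k$ and $\gamma/(2\sqrt{\rho_d})$ for each $\gamma_k$ turns $\mathcal O/n$ into the scalar objective of \cite[Theorem~1]{source}, with the diagonal entries of the error covariance read in the eigenbasis of $R$. Under Assumption~\ref{as1}, the MSE and BER theorems of \cite{source} therefore follow from Theorem~\ref{th1} and Corollary~\ref{cor}(a) at fixed power.

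If the spectrum of $R$ is bounded above and away from zero, our eigenvalue condition is the condition $\lim m/n>\frac12$ of \cite{source}. That paper assumes only a bound on $\tr(R)/m$, and we do not cover unbounded spectra. We count eigenvalues rather than antennas because padding $R$ with zeros increases $m$ without changing the decoder.
\end{remark}

\begin{remark}[High power]
Replace $\chi_k$ by $1/(2\Gamma_k)$ and $q_k$ by $K_k/(2\Gamma_k^2)$ in \eqref{eq:def}. The existence proof in Lemma~\ref{lem:det} applies unchanged and gives a solution $(\Gamma^\infty,K^\infty)$ with entries in $[c,C]$. It satisfies \eqref{eq:sys} up to $Ce^{-c\rho_d}$, so the same lemma gives
\[
\mu_k/2=\sqrt{\rho_d}\,\big(\Gamma_k^\infty/\sqrt{K_k^\infty}+O(e^{-c\rho_d})\big).
\]
For a perfectly known iid channel ($\widehat R_k=N=\Id$) one finds $\Gamma_k^\infty=K_k^\infty=m/n-\frac12$. Corollary~\ref{cor}(c) then returns the perfect recovery threshold $\rho_d(m/n-\frac12)=2\log n$ of \cite{hulu}.
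\end{remark}

\subsection{Optimal Power Allocation}
Let $\rho$ be the average power and $\alpha$ the share of energy spent on data, so that $\rho_dT_d=\alpha\rho T$ and $\rho_pT_p=(1-\alpha)\rho T$. Fix $T_p/n$ and $T_d/n>0$, and restrict $\alpha$ to a compact subinterval of $(0,1)$. If $\rho$ is bounded below and $\rho=o(\sqrt n)$, then Assumption~\ref{as2} holds uniformly in $\alpha$ for a suitable $\kappa$.

Since our bounds are uniform, an $\alpha$ that minimizes $\Lambda$ attains both the smallest expected BER and the smallest block error probability up to a factor $1+o(1)$. Likewise, an $\alpha$ that maximizes $\min_k\mu_k$ minimizes the error probability of the worst user up to a factor $1+o(1)$. These guarantees remain meaningful when the error probabilities tend to zero.

\section{Proofs}\label{sec:proof}
\subsection{Technical Tools}
We use the following standard facts; see \cite{ver} for the concentration inequalities. Let $\zeta$ be a standard Gaussian vector and $p\ge2$.
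\begin{itemize}
\item If $h$ is $1$-Lipschitz, then $\E[\zeta h(\zeta)]=\E\nabla h(\zeta)$ (Stein's identity) and $\|h(\zeta)-\E h(\zeta)\|_p\le C\sqrt p$.
\item For a fixed matrix $M$, $\|\zeta^\top M\zeta-\tr M\|_p\le C(\sqrt p\,\|M\|_F+p\|M\|)$ (Hanson--Wright).
\item For any random variable, $\PP(|X|>3\|X\|_p)\le e^{-p}$ (Markov).
\end{itemize}
The Gaussian hazard rate at $a\ge0$ is at most $1+a$. Hence
\begin{equation}\label{eq:haz}
|\log Q(a)-\log Q(a')|\le(1+\max(a,a'))\,|a-a'|,\qquad a,a'\ge0 .
\end{equation}

\subsection{Reformulation and Regularity of the Decoder}
Put $L=2\sqrt{\rho_d}$ and
\[
e_k=\sqrt{\rho_d}\,(1-x_{0,k}\widehat x_k),\qquad b_k=-\frac{x_{0,k}\widehat a_k}{\sqrt n},\qquad \nu=z+\sqrt{\rho_d/n}\,(A-\widehat A)x_0 .
\]
The vectors $b_k\sim\cN(0,\Sg_k)$ and $\nu\sim\cN(0,N)$ are independent. With $B=[b_1,\dots,b_n]$, the vector $e$ minimizes $|\nu-Be|$ over $[0,L]^n$. Also
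\[
\{e_k>L/2\}\subset\{k\in\cE\}\subset\{e_k\ge L/2\}.
\]
Since $R_k-\widehat R_k\preceq(\tau_p\rho_p)^{-1}\Id$, the assumptions give $c\le L^2\le4c_0n$ and
\begin{equation}\label{eq:bounds}
\Id\preceq N\preceq(1+\kappa)\Id,\qquad \frac cn\Pi_k\preceq\Sg_k\preceq\frac\kappa n\Id ,
\end{equation}
where $\Pi_k$ is an orthogonal projection of rank at least $(\frac12+\delta)n$. We write $\clip$ for the projection of $\R$ onto $[0,L]$.

The objective need not be strongly convex. We first show that its minimizer is nevertheless Lipschitz in the data on a set of high probability. Consider a matrix $B$ with at most $n$ columns and a vector $\xi\in\R^m$. Call $(B,\xi)$ \emph{regular}, with constants $c_1,C_1,\eta$, if the following hold.
\begin{enumerate}
\item[(R1)] $\|B\|\le C_1$, $|\xi|\le C_1\sqrt n$, and $|Bw|\ge c_1|w|$ for every $w$ with at most $(\frac12+\frac\delta2)n$ nonzero entries.
\item[(R2)] Some minimizer $e$ of $|\xi-Be|$ with entries in $[0,L]$ has a support $S$ of size at most $(\frac12+\frac\delta8)n$. Its residual $r=\xi-Be$ satisfies $|b_k^\top r|>\eta$ for all but at most $\delta n/8$ indices $k\notin S$.
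\end{enumerate}

\begin{lemma}\label{lem:reg}
The constants $c_1,C_1,\eta$ can be chosen, depending only on $(\kappa,\delta)$, so that the following hold.
\begin{enumerate}
\item[(a)] A regular pair has a unique minimizer, and $|e|\le C\sqrt n$. Two regular pairs of the same size satisfy
\[
|e-e'|+|r-r'|\le C\epsilon,\qquad \epsilon:=\sqrt n\,\|B-B'\|_F+|\xi-\xi'| .
\]
\item[(b)] Let $I\subset\{1,\dots,n\}$, and let $\xi\sim\cN(0,N')$ be independent of the submatrix $B_{I^c}$, with $\Id\preceq N'\preceq(1+2\kappa)\Id$. Then $(B_{I^c},\xi)$ is regular with probability at least $1-Ce^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal Z=\{k\notin S:|b_k^\top r|>\eta\}$. Given $w$, let $w''$ consist of its entries in $\mathcal Z$ other than the $\lfloor\delta n/4\rfloor$ largest in absolute value. Then $|w''|\le C|w_{\mathcal Z}|_1/\sqrt n$, and (R1) applies to $w-w''$. Therefore
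\begin{equation}\label{eq:split}
|w|\le C\big(|Bw|+|w_{\mathcal Z}|_1/\sqrt n\big).
\end{equation}
If $e'$ is feasible and $w=e'-e$, optimality of $e$ gives $(b_k^\top r)w_k\le0$ for each $k$. Hence $r^\top Bw\le-\eta|w_{\mathcal Z}|_1$. A second minimizer has $Bw=0$, so $w=0$ by \eqref{eq:split}. The bound on $|e|$ follows from (R1) and $|Be|\le2|\xi|$.

Now let $e'$ be the minimizer of a second regular pair. Then $r'^\top B'w\ge0$ and $|r'-r+Bw|\le C\epsilon$, so
\[
\eta|w_{\mathcal Z}|_1\le(r'-r)^\top Bw+r'^\top(B'-B)w\le-|Bw|^2+C\epsilon|w| .
\]
Since $|w|\le C\sqrt n$, \eqref{eq:split} gives $|w|\le C\sqrt{\epsilon|w|}+C\epsilon$. Thus $|w|\le C\epsilon$, and also $|r-r'|\le C\epsilon$.

(b) Write $B$ for $B_{I^c}$. In this proof, \emph{likely} means with probability at least $1-Ce^{-cn}$. For unit vectors $u,w$, the variance of $u^\top Bw$ is at most $\kappa/n$. The usual net argument shows that $\|B\|\le C_1$ is likely and that $\|B\|$ has bounded moments. The bound $|\xi|\le C_1\sqrt n$ is also likely.

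For a unit vector $w$, the matrix $\sum_kw_k^2\Pi_k$ has spectrum in $[0,1]$ and trace at least $(\frac12+\delta)n$. It therefore has at least $(\frac12+\frac{3\delta}4)n$ eigenvalues above $\delta/(4\kappa)$. By \eqref{eq:bounds} and a bound on the Gaussian density,
\[
\PP(|Bw|\le2C_1\tau)\le(C\tau)^{(1/2+3\delta/4)n}
\]
for small $\tau$. The sparse unit vectors in (R1) have a $\tau$-net of size at most $2^n(3/\tau)^{(1/2+\delta/2)n}$. For a small constant $\tau$, a union bound shows that (R1) is likely with $c_1=C_1\tau$.

For a set $S$ of column indices, let $e^S$ minimize $|\xi-B_Se|$ over the \emph{symmetric} box $[-L,L]^S$, and let $r^S$ be the residual. Call $S$ \emph{admissible} if
\begin{itemize}
\item $|S|\le(\frac12+\frac\delta8)n$;
\item $e^S_k\ne0$ for all $k\in S$;
\item at most $\delta n/8$ indices $k\notin S$ have $|b_k^\top r^S|\le\eta$.
\end{itemize}
We claim that an independent, uniformly random $S$ is likely to be admissible. The size condition follows from Hoeffding's inequality. Fix $S$ of that size. For each $k$,
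\[
|\Pi_kr^S|\ge\operatorname{dist}\big(\Pi_k\xi,\operatorname{range}(\Pi_kB_S)\big).
\]
The right side is the norm of the projection of $\xi$ onto an independent subspace of dimension at least $7\delta n/8$. Thus $(r^S)^\top\Sg_kr^S$ is almost surely positive, and it is likely to exceed $c$ for all $k$. Given $(B_S,\xi)$, the variables $b_k^\top r^S$, $k\notin S$, are independent centered Gaussians with these variances. For small $\eta$, Hoeffding's inequality gives the third condition. Finally, $e_k^S=0$ would imply $r^S=r^{S\setminus k}$ and $b_k^\top r^{S\setminus k}=0$, which has probability zero. This proves the claim.

Suppose that (R1) holds and $S$ is admissible. Put $\sigma^S_k=\operatorname{sign}(e_k^S)$ for $k\in S$. For $k\notin S$, choose $\sigma_k^S=\pm1$ so that $\sigma_k^Sb_k^\top r^S\le0$. The vector with entries $|e_k^S|$ on $S$ and zero elsewhere satisfies the optimality conditions for $(B\diag(\sigma^S),\xi)$. This pair is therefore regular. By (a), its minimizer is unique, so $\sigma^S$ determines $S$.

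There are thus at least as many regular sign patterns as admissible sets. For independent uniform signs $\sigma$, the pair $(B\diag(\sigma),\xi)$ is consequently likely to be regular. It has the same law as $(B,\xi)$.
\end{proof}

\subsection{Leave-Out Analysis}
For a set $I$ of users, let $r_I(\xi)$ be $\xi$ minus its projection onto the polytope $B_{I^c}[0,L]^{I^c}$. This map is the gradient of half the squared distance to a convex set containing $0$. Hence it is $1$-Lipschitz and $|r_I(\xi)|\le|\xi|$. Its Jacobian $J_I(\xi)$ exists almost everywhere, is symmetric, and satisfies $0\preceq J_I\preceq\Id$. Define
\[
G_I=\E J_I(\nu)=\E[r_I(\nu)\nu^\top]N^{-1},\qquad V_I=\E[r_I(\nu)r_I(\nu)^\top],
\]
and put $\Gamma_{I,k}=\tr(\Sg_kG_I)$ and $K_{I,k}=\tr(\Sg_kV_I)$.

The subvector $e_I$ minimizes over $[0,L]^I$ the convex function
\begin{equation}\label{eq:psi}
\psi_I(t)=\tfrac12|r_I(\nu-B_It)|^2,\qquad \partial_k\psi_I(t)=-b_k^\top r_I(\nu-B_It).
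\end{equation}
The full residual is $r_\emptyset(\nu)=r_I(\nu-B_Ie_I)$.

\begin{lemma}\label{lem:conc}
All $\Gamma_{I,k}$ and $K_{I,k}$ lie in $[c,C]$. Let $t\in\R^I$ be fixed with $|t|^2\le n$, and put
\[
\xi=\nu-B_It,\qquad N_t=N+\sum_{k\in I}t_k^2\Sg_k,\qquad r=r_I(\xi).
\]
For a fixed matrix $M$ with $\|M\|\le1$ and for $2\le p\le n$, each of
\[
r^\top Mr-\tr(MV_I),\qquad \xi^\top N_t^{-1}Mr-\tr(MG_I),\qquad \tr(MJ_I(\xi))-\tr(MG_I)
\]
has $L^p$ norm at most $C(\sqrt{pn}+|t|^2)$.
\end{lemma}

\begin{proof}
A Lipschitz map has zero derivative almost everywhere on its zero set. So, at almost every point where the projection lies in $\operatorname{range}(B_S)$, the matrix $\Id-J_I$ has rank at most $|S|$. Lemma~\ref{lem:reg}(b) then gives $\tr(\Id-G_I)\le(\frac12+\frac\delta2)n$. Hence $\tr(\Pi_kG_I)\ge\delta n/2$ and $\Gamma_{I,k}\ge c$. Linear regression of $r_I(\nu)$ on $\nu$ gives $V_I\succeq G_ING_I\succeq G_I^2$, so $K_{I,k}\ge\Gamma_{I,k}^2/\tr\Sg_k\ge c$. The upper bounds follow from $G_I\preceq\Id$ and $\tr V_I\le\tr N$.

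\emph{Means.} The vector $\xi\sim\cN(0,N_t)$ is independent of $B_{I^c}$. Represent it as $N_t^{1/2}\zeta$ with $\zeta$ standard Gaussian. The matrices $N_t^{1/2}-N^{1/2}$ and $N_t^{-1}-N^{-1}$ have norm at most $C|t|^2/n$. Comparing with $N^{1/2}\zeta$ shows that the first two variables have mean $O(|t|^2)$. By Stein's identity, the third has the same mean as the second.

\emph{Fluctuations of the first two variables.} Regard them as functions of the underlying standard Gaussians. On the regular set they are $C\sqrt n$-Lipschitz and bounded by $Cn$, by Lemma~\ref{lem:reg}(a). Extend them from this set with the same two bounds. The extensions fluctuate by at most $C\sqrt{pn}$ in $L^p$. The original variables are bounded by $C(n+|\xi|^2)$, whose $L^{2p}$ norm is at most $Cn$. They therefore differ from the extensions by at most $Cne^{-cn/p}\le C\sqrt{pn}$ in $L^p$.

\emph{The third variable.} Condition on $B_{I^c}$ and put $v(\zeta)=N_t^{-1/2}Mr_I(N_t^{1/2}\zeta)$. The third variable minus the second equals $D=\operatorname{div}v-\zeta^\top v$. The field $v$ is $C$-Lipschitz and $|v|\le C|\zeta|$. For $|\theta|\le c$, the map $\zeta\mapsto\zeta+\theta v$ is a bi-Lipschitz bijection. Changing variables gives
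\[
\E\Big[\det(\Id+\theta\nabla v)\,e^{-\theta\zeta^\top v-\theta^2|v|^2/2}\Big]=1 .
\]
Also $\log\det(\Id+\theta\nabla v)\ge\theta\operatorname{div}v-C\theta^2n$. By Cauchy--Schwarz,
\[
\E e^{\theta D/2}\le e^{C\theta^2n}\big(\E e^{C\theta^2|\zeta|^2}\big)^{1/2}\le e^{C'\theta^2n}.
\]
Taking $\theta=\pm c\sqrt{p/n}$ gives $\|D\|_p\le C\sqrt{pn}$.
\end{proof}

The next lemma contains the conditioning argument mentioned in the Introduction.

\begin{lemma}\label{lem:tail}
Let $I=\{k\}$ and $0<t<L$. Then
\[
\left|\log\frac{\PP(e_k>t)}{Q\big(t\,\Gamma_{I,k}/\sqrt{K_{I,k}}\big)}\right|\le C\Big(\frac{1+t^2}{\sqrt n}+\frac{t^4}n\Big).
\]
The same bound holds for $\PP(e_k\ge t)$.
\end{lemma}

\begin{proof}
Put $\xi=\nu-tb_k$ and $r=r_I(\xi)$. By \eqref{eq:psi} and convexity,
\[
\{b_k^\top r>0\}\subset\{e_k>t\}\subset\{e_k\ge t\}\subset\{b_k^\top r\ge0\}.
\]
Condition on $(\xi,B_{I^c})$. This fixes $r$, while $b_k$ remains Gaussian with mean $-t\Sg_kN_t^{-1}\xi$ and covariance $\Sg_k-t^2\Sg_kN_t^{-1}\Sg_k$. Thus $b_k^\top r$ has the conditional law $\cN(-t\Gamma',K')$, where
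\[
\Gamma'=\xi^\top N_t^{-1}\Sg_kr,\qquad K'=r^\top(\Sg_k-t^2\Sg_kN_t^{-1}\Sg_k)r .
\]
When $K'>0$, all four events have conditional probability exactly $Q(t\Gamma'/\sqrt{K'})$.

Let $c_2$ be half the lower bound in Lemma~\ref{lem:conc}, and put
\[
Y=\min\big(c_2,\ |\Gamma'-\Gamma_{I,k}|+|K'-K_{I,k}|\big).
\]
That lemma and the truncation give $\|Y\|_p\le C(\sqrt{p/n}+t^2/n)$ for all $p\ge2$. Hence $(Y-Ct^2/n)_+$ is sub-Gaussian with norm at most $C/\sqrt n$. Since $t^2\le4c_0n$, it follows that $\PP(Y=c_2)\le Ce^{-cn}$.

On $\{Y<c_2\}$, \eqref{eq:haz} shows that the ratio of $Q(t\Gamma'/\sqrt{K'})$ to $Q(t\Gamma_{I,k}/\sqrt{K_{I,k}})$ lies between $e^{-aY}$ and $e^{aY}$, where $a=C(1+t^2)$. The sub-Gaussian bound and Jensen's inequality give
\[
\big|\log\E e^{\pm aY}\big|\le C\Big(\frac a{\sqrt n}+\frac{a^2}n\Big).
\]
The resulting main terms are at least $e^{-C(1+t^2)}$. For small $c_0$, the event $\{Y=c_2\}$ therefore contributes a relative error of at most $Ce^{-cn}$.
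\end{proof}

For small $c_0$, Lemma~\ref{lem:tail} implies
\begin{equation}\label{eq:subg}
\PP(e_k>t)\le Ce^{-ct^2}\qquad(t\ge0).
\end{equation}
Since $|r_\emptyset(\nu)-r_I(\nu)|\le\|B\|\,|e_I|$, we obtain
\begin{equation}\label{eq:comp}
\E|r_\emptyset(\nu)-r_I(\nu)|^2\le C|I|,\qquad \|G_I-G_\emptyset\|_{\rm tr}+\|V_I-V_\emptyset\|_{\rm tr}\le C\sqrt{n|I|}.
\end{equation}

We next linearize the response of the residual to the omitted users. For $k\in I$ and $\|M\|\le1$, define
\[
X_k^M(t)=b_k^\top M\big(r_I(\nu-B_It)-r_I(\nu)\big)+t_k\tr(\Sg_kMG_I).
\]
Write $X_k=X_k^{\Id}$ and $g_k=b_k^\top r_I(\nu)$. The optimality conditions for \eqref{eq:psi} read
\begin{equation}\label{eq:kkt}
e_k=\clip\Big(\frac{g_k+X_k(e_I)}{\Gamma_{I,k}}\Big),\qquad k\in I .
\end{equation}
Given $(\nu,B_{I^c})$, the $g_k$ are independent centered Gaussians with variances $\widehat K_k=r_I(\nu)^\top\Sg_kr_I(\nu)$.

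\begin{lemma}\label{lem:lin}
For fixed $t\in\R^I$ with $|t|^2\le n$ and for $2\le p\le n$,
\[
\Big\|\sup_{0\le s\le1}|X_k^M(st)|\Big\|_p\le\frac{C|t|(\sqrt p+|t|)}{\sqrt n}.
\]
If $I=\{k\}$, then $\|X_k^M(e_k)\|_4\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Assume $t\neq0$, and put $h=B_It/|t|$ and $\xi_s=\nu-sB_It$. Each $\xi_s$ has a density given $B_{I^c}$. By Fubini's theorem, $r_I$ is almost surely differentiable at $\xi_s$ for almost every $s$. The supremum is therefore at most
\[
|t|\int_0^1\Big|b_k^\top MJ_I(\xi_s)h-\frac{t_k}{|t|}\tr(\Sg_kMG_I)\Big|\,ds .
\]
Fix $s$. The vectors $b_k$ and $h$ have covariances of norm at most $\kappa/n$, and their cross-covariance is $(t_k/|t|)\Sg_k$. Their cross-covariances with $\xi_s$ have norm at most $\kappa|t|/n$.

Condition on $(\xi_s,B_{I^c})$, which fixes $J_I(\xi_s)$. The conditional means of $b_k$ and $h$ have norm at most $\kappa|t||\xi_s|/n$. Subtracting them changes the bilinear form by at most $C|t|/\sqrt n$ in $L^p$. The conditioning changes the covariances by $O(|t|^2/n^2)$ in norm. The bilinear form in the centered vectors thus has conditional mean
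\[
\frac{t_k}{|t|}\tr\big(\Sg_kMJ_I(\xi_s)\big)+O(|t|^2/n).
\]
By Hanson--Wright, it fluctuates by at most $C\sqrt{p/n}$ in $L^p$. Lemma~\ref{lem:conc} replaces $J_I(\xi_s)$ by $G_I$ at cost $C(\sqrt{p/n}+|t|^2/n)$. Integrating over $s$ proves the first claim.

For the second claim, split according to whether $e_k\le1$ or $2^{i-1}<e_k\le2^i$, $i\ge1$. On each piece use H\"older's inequality, the first claim with $p=8$ and $t=\min(2^i,L)$, and \eqref{eq:subg}. The total is at most $Cn^{-1/2}\sum_{i\ge0}4^ie^{-c4^i}$.
\end{proof}

\subsection{Large System Analysis of the Leave-Out Parameters}
Let $(\Gamma,K)$ be the solution of \eqref{eq:sys} given by Lemma~\ref{lem:det} in the Appendix.

\begin{lemma}\label{lem:id}
For all $I$ and $k$,
\[
|\Gamma_{I,k}-\Gamma_k|+|K_{I,k}-K_k|\le C\sqrt{\frac{1+|I|}n},\qquad |\E e_k^2-q_k|\le\frac C{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Put $\tilde\Gamma_k=\Gamma_{\emptyset,k}$ and $\tilde K_k=K_{\emptyset,k}$, and form $\tilde\chi_k,\tilde q_k,\tilde G,\tilde V$ from them by \eqref{eq:def}. We show that $(\tilde\Gamma,\tilde K)$ nearly solves \eqref{eq:sys}. Introduce
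\begin{equation}\label{eq:fq}
f(s)=\tfrac12-Q(L/s),\qquad q(s)=\E\clip(sZ)^2 ,
\end{equation}
with $f(0)=\frac12$. In \eqref{eq:def} we then have $\chi_k=f(s_k)/\Gamma_k$ and $q_k=q(s_k)$, where $s_k=\sqrt{K_k}/\Gamma_k$. Uniformly in $L$, we have $0\le f\le\frac12$ and $|sf'(s)|\le C$, and $q$ is Lipschitz as a function of $s^2$.

Take $I=\{k\}$, and write $r=r_\emptyset(\nu)$ and $r_k=r_I(\nu)$. By \eqref{eq:comp}, \eqref{eq:kkt} and Lemmas~\ref{lem:conc} and~\ref{lem:lin},
\[
\|e_k-\clip(g_k/\tilde\Gamma_k)\|_4+\|\widehat K_k-\tilde K_k\|_4\le C/\sqrt n .
\]
In particular, $\E e_k^2=\tilde q_k+O(n^{-1/2})$.

Let $\|M\|\le1$, and let $v$ be $\nu$ or $r_k$. Then $v$ is independent of $b_k$, and $\|v^\top Mb_k\|_2\le C$. Stein's identity in $b_k$ gives
\[
\E\big[\clip(g_k/\tilde\Gamma_k)\,v^\top Mb_k\,\big|\,\nu,B_{I^c}\big]
=\frac{f\big(\widehat K_k^{1/2}/\tilde\Gamma_k\big)}{\tilde\Gamma_k}\,v^\top M\Sg_kr_k .
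\]
Consequently,
\begin{equation}\label{eq:stein}
\E[e_k\,v^\top Mb_k]=\tilde\chi_k\,\E[v^\top M\Sg_kr_k]+O(n^{-1/2}).
\end{equation}
By \eqref{eq:comp}, each occurrence of $r_k$ on the right may be replaced by $r$ at the same cost. The definition of $X_k^M$ also gives
\begin{equation}\label{eq:react}
r^\top Mb_k=r_k^\top Mb_k-e_k\tr(M\Sg_kG_I)+X_k^{M^\top}(e_k).
\end{equation}

Multiply the identity $r+\sum_ke_kb_k=\nu$ on the left by $\nu^\top M$ and take expectations, using \eqref{eq:stein}. Then do the same with $r^\top M$, using also \eqref{eq:react}, \eqref{eq:comp} and Lemma~\ref{lem:lin}. The results are
\begin{align*}
\tr(M\tilde G^{-1}G_\emptyset N)&=\tr(MN)+O(\sqrt n),\\
\tr(M\tilde G^{-1}V_\emptyset)&=\tr\Big(M\Big(N+\sum_k\tilde q_k\Sg_k\Big)G_\emptyset\Big)+O(\sqrt n),
\end{align*}
uniformly in $\|M\|\le1$. By duality, the first line gives $\|G_\emptyset-\tilde G\|_{\rm tr}\le C\sqrt n$. The second then gives $\|V_\emptyset-\tilde V\|_{\rm tr}\le C\sqrt n$.

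Since $\|\Sg_k\|\le\kappa/n$, the pair $(\tilde\Gamma,\tilde K)$ satisfies every equation of \eqref{eq:sys} up to $C/\sqrt n$. Lemma~\ref{lem:det} and \eqref{eq:comp} finish the proof.
\end{proof}

\subsection{Proofs of Theorems 1--3 and Corollary 1}
\begin{proof}[Proof of Theorem~\ref{th1}]
Lemma~\ref{lem:det} gives the claims about \eqref{eq:sys}. Since $L\ge c$, it also gives $q_k\in[c,C]$. The per-user bound follows from Lemma~\ref{lem:id}, because $(\widehat x_k-x_{0,k})^2=e_k^2/\rho_d$ and $F(\mu_k)=q_k/\rho_d$.

On the regular set, $|e|^2/n$ is bounded by $C$ and is $C/\sqrt n$-Lipschitz in the underlying Gaussians. Elsewhere it is at most $L^2\le n$. The extension argument of Lemma~\ref{lem:conc} shows that its variance is at most $C/n$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Apply Lemma~\ref{lem:tail} with $t=u\sqrt{\rho_d}$. By Lemma~\ref{lem:id} and \eqref{eq:haz}, replacing the argument of $Q$ by $t\Gamma_k/\sqrt{K_k}=u\mu_k/2$ changes the logarithm by at most $C(1+t^2)/\sqrt n$. Finally $1+t^2\le C\rho_d$. The error event corresponds to $u=1$.
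\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Put $p=A_0j(L^2+\log n)$ and $\omega=\sqrt{jp/n}$, where $A_0\geq1$ is a large constant. Once $A_0$ is fixed, we choose $c_0$ so that $\omega$ is small. In particular $|t|^2\le jL^2\le p\le n$ on $[0,L]^I$.

Apply Lemma~\ref{lem:lin} and Markov's inequality at the $(n+1)^j$ points of $[0,L]^I$ whose coordinates are multiples of $L/n$. When $\|B\|\le C_1$, each $X_k$ is $C$-Lipschitz, so the bound extends to the whole cube. Together with Lemmas~\ref{lem:conc} and~\ref{lem:id}, this gives
\[
\sup_{t\in[0,L]^I}|X_k(t)|\le CL\omega,\qquad |\widehat K_k-K_k|+|\Gamma_{I,k}-\Gamma_k|\le C\omega\qquad(k\in I),
\]
outside an event of probability at most $\varpi=2j(n+1)^je^{-p}+Ce^{-cn}$.

When these bounds hold, \eqref{eq:kkt} shows that user $k$ errs if $g_k/\widehat K_k^{1/2}>(1+C\omega)\mu_k/2$, and does not err if $g_k/\widehat K_k^{1/2}<(1-C\omega)\mu_k/2$. Conditional independence of the $g_k$ gives
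\[
\prod_{k\in I}Q\Big((1+C\omega)\frac{\mu_k}2\Big)-2\varpi\le\PP(I\subset\cE)\le\prod_{k\in I}Q\Big((1-C\omega)\frac{\mu_k}2\Big)+\varpi .
\]
By \eqref{eq:haz}, both products equal $e^{O(j\rho_d\omega)}\prod_{k\in I}Q(\mu_k/2)$. They are at least $e^{-Cj\rho_d}$, with $C$ independent of $A_0$. Taking $A_0$ large and then $c_0$ small makes $\varpi\le n^{-1}e^{-Cj\rho_d}$. This proves \eqref{eq:joint}.

We turn to \eqref{eq:tv}. If $\rho_d\ge A_1\log n$ for a large constant $A_1$, then \eqref{eq:subg} and $\mu_k\ge c\sqrt{\rho_d}$ show that both sets are empty with probability at least $1-C/n$. Otherwise, put $j=\lceil\log n\rceil$ and $\epsilon_n=(\log n)^{3/2}/\sqrt n$. Write $P_I=\PP(I\subset\cE)$ and $P'_I=\PP(I\subset\cE')$. For $|S|<j$, the Bonferroni inequalities give
\[
\Big|\PP(\cE=S)-\sum_{I\supset S,\ |I|<j}(-1)^{|I\setminus S|}P_I\Big|\le\sum_{I\supset S,\ |I|=j}P_I .
\]
Also $\PP(|\cE|\ge j)\le\sum_{|I|=j}P_I$. The same bounds hold for $\cE'$. Summing over $S$ gives
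\[
2d_{\rm TV}(\cE,\cE')\le\sum_{|I|<j}2^{|I|}|P_I-P_I'|+2^j\sum_{|I|=j}(P_I+P_I').
\]
By \eqref{eq:joint}, $|P_I-P_I'|\le C|I|^2\epsilon_nP_I'\le P_I'$ for $|I|\le j$ and large $n$. Moreover $\sum_{|I|=i}P_I'\le\Lambda^i/i!$. The right side is therefore at most
\[
C\epsilon_n\sum_{i\ge0}\frac{i^2(2\Lambda)^i}{i!}+\frac{3(2\Lambda)^j}{j!}\le Ce^{6\Lambda}(\epsilon_n+3^{-j}),
\]
which proves \eqref{eq:tv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We use the bounds $e^{-C\rho_d}\le Q(\mu_k/2)\le e^{-c\rho_d}$, which follow from Theorem~\ref{th1}.

(a) Theorem~\ref{th2} gives $\E|\cE|=(1+o(1))\Lambda$. If $\Lambda\to\infty$, then $\rho_d=O(\log n)$. Now \eqref{eq:joint} with $j=2$ gives $\operatorname{Var}|\cE|=o(\Lambda^2)$.

(b) Boundedness of $\Lambda$ forces $\rho_d\to\infty$, so $\max_kQ(\mu_k/2)\to0$. Hence $|\cE'|$ has the stated Poisson limit, and \eqref{eq:tv} transfers it to $|\cE|$.

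(c) By passing to subsequences and using (a) and (b), we may assume $\Lambda\to0$. By Bonferroni, it suffices to show that $\sum_{|I|=2}P_I=o(\Lambda)$. If $\rho_d\le\log^2n$, then \eqref{eq:joint} bounds this sum by $C\Lambda^2$. Otherwise $\Lambda\le e^{-c\rho_d}$, and \eqref{eq:joint} bounds it by $\Lambda^2e^{o(\rho_d)}=o(\Lambda)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
One system of $2n$ deterministic equations describes the BRO decoder under user-specific correlation and imperfect CSI. It gives the MSE and the error probability of every user with explicit relative errors. It also gives the joint law of rare errors and the block error probability, so power allocation can be optimized for these criteria. We do not claim that the error bounds are optimal. Correlation between users, unbounded correlation spectra, non-Gaussian fading and larger constellations are not treated here.

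\section*{Appendix}
\begin{lemma}\label{lem:det}
System \eqref{eq:sys} has a unique positive solution, and its entries lie in $[c,C]$. Suppose that $(\tilde\Gamma,\tilde K)\in[1/C_2,C_2]^{2n}$ satisfies each equation of \eqref{eq:sys} up to an error of at most $\epsilon$. Then
\[
\max_k\big(|\tilde\Gamma_k-\Gamma_k|+|\tilde K_k-K_k|\big)\le C_3\epsilon ,
\]
where $C_3$ depends only on $(\kappa,\delta,C_2)$.
\end{lemma}

\begin{proof}
Recall $f$ and $q$ from \eqref{eq:fq}. Stein's identity gives $sf(s)=\E[Z\clip(sZ)]$. It follows that
\begin{equation}\label{eq:scalar}
q(s)\le s^2f(s),\qquad q'(s)=2s\,(sf(s))'>0 .
\end{equation}
Also $f$ is decreasing, and $q(as)\le a^2q(s)$ for $a\ge1$.

\emph{Bounds and existence.} Suppose that $\Gamma_k\ge\tr(\Sg_kG)$ and $0\le K_k\le\tr(\Sg_kV)$ for all $k$. Then
\[
\tr(\Id-G)=\sum_k\chi_k\tr(\Sg_kG)\le\sum_kf(s_k)\le n/2 .
\]
Hence $\tr(\Pi_kG)\ge\delta n$, and $\tr(\Sg_kG)\ge\Gamma_{\min}$ for a constant $\Gamma_{\min}>0$. By \eqref{eq:scalar} we have $q_k\Gamma_k\le\chi_kK_k$. Expanding $\tr(G^{-1}V)$ in two ways gives
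\[
\tr V+\sum_k\chi_k\tr(\Sg_kV)=\tr(GN)+\sum_kq_k\tr(\Sg_kG)\le\tr N+\sum_k\chi_kK_k .
\]
Thus $\tr V\le\tr N$ and $\tr(\Sg_kV)\le K_{\max}:=\kappa\tr(N)/n$.

The map
\[
\Gamma_k\mapsto\max\big(\Gamma_{\min},\tr(\Sg_kG)\big),\qquad K_k\mapsto\min\big(K_{\max},\tr(\Sg_kV)\big)
\]
is continuous from $[\Gamma_{\min},\Gamma_{\min}+\kappa^2]^n\times[0,K_{\max}]^n$ to itself. By Brouwer's theorem it has a fixed point. The preceding bounds apply there and show that the truncations have no effect, so the fixed point solves \eqref{eq:sys}. The bounds also apply to every positive solution. They give $\chi_k\le C$, hence $G\succeq c\Id$ and $K_k\ge\tr(\Sg_kG^2)\ge c$.

\emph{A convex--concave potential.} In the rest of the proof, constants may depend on $C_2$. Define $U$ by $U(q(s))=s^2f(s)^2$. By \eqref{eq:scalar}, $U'(q(s))=f(s)$, so $U$ is concave. Treat $q=(q_k)$ and $\gamma=(\gamma_k)=(1/\chi_k)$ as free variables, and set
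\begin{equation}\label{eq:pot}
\mathcal O(q,\gamma)=\tr\Big[\Big(\Id+\sum_k\frac{\Sg_k}{\gamma_k}\Big)^{-1}\Big(N+\sum_kq_k\Sg_k\Big)\Big]-\sum_k\gamma_kU(q_k).
\end{equation}
At the point that \eqref{eq:def} associates with any positive $(\Gamma,K)$,
\begin{equation}\label{eq:grad}
\partial_{q_k}\mathcal O=\tr(\Sg_kG)-\Gamma_k,\qquad \partial_{\gamma_k}\mathcal O=\chi_k^2\big(\tr(\Sg_kV)-K_k\big).
\end{equation}
The function $\mathcal O$ is convex in $q$. We claim that it is strongly concave in $\gamma$ on $[c,C]^n$. Since $L\ge c$, this cube contains the vectors $\gamma$ and $\tilde\gamma$ of the exact and the approximate solution.

Differentiate in the direction $(\theta_k\gamma_k)_k$, and put $D_i=\sum_k\chi_k\theta_k^i\Sg_k$ for $i=0,1,2$. The second derivative of $G$ is $2G(D_1GD_1-D_2)G$. The block matrix
\[
\begin{pmatrix}D_0&D_1\\D_1&D_2\end{pmatrix}=\sum_k\chi_k\begin{pmatrix}1&\theta_k\\\theta_k&\theta_k^2\end{pmatrix}\otimes\Sg_k
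\]
is positive semidefinite. Since $\|D_0\|\le C$, we have $D_0\preceq(1-c)G^{-1}$. A Schur complement then gives $D_1GD_1\preceq(1-c)D_2$. As $N\succeq\Id$, the second derivative of $\mathcal O$ is at most $-2c\tr(GD_2G)\le-c'|\theta|^2$. This proves the claim.

\emph{Stability.} Let $d=|\tilde\gamma-\gamma|/\sqrt n$. Differentiate
\[
(\tilde q-q)^\top\nabla_q\mathcal O-(\tilde\gamma-\gamma)^\top\nabla_\gamma\mathcal O
\]
along the segment from $(q,\gamma)$ to $(\tilde q,\tilde\gamma)$. The mixed derivatives cancel, so the derivative is at least $cnd^2$. By \eqref{eq:grad}, the gradient of $\mathcal O$ vanishes at the first point and has entries $O(\epsilon)$ at the second. Hence
\begin{equation}\label{eq:d}
d^2\le C\epsilon\big(d+\max_k|\tilde q_k-q_k|\big).
\end{equation}
Moreover $\|\tilde G-G\|\le\frac\kappa n\sum_k|\tilde\chi_k-\chi_k|\le Cd$, so $\max_k|\tilde\Gamma_k-\Gamma_k|\le C(d+\epsilon)$.

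Keeping the exact $G$ and $\Gamma$ fixed, define
\[
\Psi_k(K')=\tr(\Sg_kGNG)+\sum_l\tr(\Sg_kG\Sg_lG)\,q\big(\sqrt{K'_l}/\Gamma_l\big).
\]
Then $K_k=\Psi_k(K)$ and $\tilde K_k=\Psi_k(\tilde K)+O(d+\epsilon)$. The map $\Psi$ is increasing and its constant term is at least $c$. Thus $\Psi_k(aK')\le a\Psi_k(K')-c(a-1)$ for $a\ge1$. If $a=\max_k\tilde K_k/K_k>1$, then at a maximizing index
\[
aK_k=\tilde K_k\le aK_k-c(a-1)+C(d+\epsilon),
\]
so $a-1\le C(d+\epsilon)$. The same argument applies to $\max_kK_k/\tilde K_k$, which is at most $C$. Therefore $\max_k|\tilde K_k-K_k|\le C(d+\epsilon)$, and so $\max_k|\tilde q_k-q_k|\le C(d+\epsilon)$.

Now \eqref{eq:d} gives $d\le C\epsilon$, which proves the stability bound. Taking $\epsilon=0$ gives uniqueness.
\end{proof}

\end{document}
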